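# The Price of Moment Matching in Random Features for Shift-Invariant Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen, Yang, and Wang (2017) reduce the variance of Gaussian random features by forcing the $m$ sampled frequencies to have exactly the spectral mean and covariance. The gain does not depend on the dimension $d$. We show that no method that matches these moments can keep this property for all shift-invariant kernels. For even $d$ and $d<m\le\beta d^2$, with $\beta$ a small absolute constant, we give an explicit kernel on which every such method with nonnegative weights has bias $\Omega(\sqrt{d/m})$ at some pair of points. Its worst-case mean squared error is thus $\Omega(d)$ times that of plain Monte Carlo. The bound is tight: for any distribution with finite covariance, $m>d$ independent samples can be matched by replacing at most $2\sqrt{(d+1)m}-d$ of them on average. For equal weights and $d/m\to\gamma_0\in(0,1)$, the minimax bias over $[0,1]$-valued integrands tends to exactly $2\sqrt{\gamma_0}-\gamma_0$.

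## 1 Introduction

Random Fourier features turn a shift-invariant kernel into an explicit inner product by sampling its spectral measure (Rahimi and Recht 2007). With $m$ independent frequencies, the mean squared error is at most $1/m$ for every normalized kernel, pair of points and dimension.

The paper by (Shen, Yang, and Wang 2017) lowers the constant in this rate for the Gaussian kernel. It centers and whitens the frequencies so that their first two moments are exact, and shows that the estimator is asymptotically as good as the best control variate estimator built from those moments. Its main advantage over quasi-Monte Carlo features is that the gain survives in high dimensions. The authors name other kernel classes as future work.

In this paper, we determine how far that program can go. We allow every way of producing frequencies with the right mean and covariance, including dependent sampling, unequal nonnegative weights and unlimited computation. Our results are as follows.

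- **A lower bound.** For even $d$ and $d<m\le\beta d^2$, an explicit kernel forces worst-case bias $\Omega(\sqrt{d/m})$. A bias of $\Omega(d/m)$ already occurs within a constant number of bandwidths.
- **A matching algorithm.** A one-pass rejection procedure attains bias $O(\sqrt{d/m})$ whenever $m>d$ and the spectral covariance is finite.
- **The exact constant.** Among equal-weight methods with $m$ proportional to $d$, this procedure is asymptotically minimax for $[0,1]$-valued integrands.
- **Whitening and Matérn kernels.** Whitening has the minimax order of bias at short distances, provided that standardized frequencies have norm $O(\sqrt d)$ and $d\log d\lesssim m\lesssim d^2$. For Matérn kernels of smoothness $\tau>1$, equal-weight matching forces worst-case bias $\Omega((d/m)^\tau)$.

## 2 Background and Related Work

This section fixes the class of estimators and then reviews the closest results.

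### Moment-Matched Monte Carlo

Let $\mu$ be a probability measure on $\mathbb R^d$ with mean zero and finite covariance $\Sigma$. Writing $c=x-y$, its kernel is
$$k(c)=\int e^{-ic^\top w}\,d\mu(w).$$
A *rule* is a random probability measure $\nu=\sum_{j=1}^m a_j\delta_{w_j}$. The features $\sqrt{a_j}\,e^{-ix^\top w_j}$ give the estimator
$$E_\nu(c)=\sum_{j=1}^m a_je^{-ic^\top w_j}.$$
Put $S_\nu=\sum_j a_jw_jw_j^\top$. The rule is *matched* if $\sum_j a_jw_j=0$ and $S_\nu=\Sigma$ almost surely. It has *equal weights* if every $a_j=1/m$.

We measure distance in bandwidths by $(c^\top\Sigma c)^{1/2}$ and define
$$B_R(\nu)=\sup_{c^\top\Sigma c\le R^2}|\mathbb EE_\nu(c)-k(c)|,\qquad 
T(\nu)=\sup_{0\le f\le1}\Big|\mathbb E\int f\,d\nu-\int f\,d\mu\Big|.$$
Write $B=B_\infty$, so that $B\le2T$. Throughout, $\gamma=d/m$, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the spectral norm.

### Related Work

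The closest result is that of (Liu 2025). Among distributions with differentiable densities, only normal ones make affine moment matching reduce the asymptotic variance for all smooth compactly supported integrands. That theorem concerns the affine correction, with $d$ fixed and $m\to\infty$, where the effect is a constant factor. Our lower bounds cover every correction, hold for the Fourier integrands that kernels need, and give a loss that grows with $d$. Gaussian moment matching is also compared with a reweighting scheme in (Eguchi 2026).

Classical positive cubature matches two moments with $\binom{d+2}{2}$ nodes in the support (Tchakaloff 1957). We work below that threshold. Orthogonal features and other couplings keep the marginal law exact and do not impose exact moments (Yu et al. 2016; Reid et al. 2025).

Our algorithm uses the upper barrier potential of (Batson, Spielman, and Srivastava 2012). Randomized barrier arguments appear in (Srivastava and Vershynin 2013; Cohen, Musco, and Pachocki 2016; Lee and Sun 2018; Dolbeault and Chkifa 2023), and controlling the potential in expectation comes from this line of work. The sampling algorithms there reweight their points, while ours keeps or discards independent samples at equal weight. Large subsamples with bounded covariance are obtained in (Diakonikolas, Kane, and Pensia 2020), with high-probability guarantees and a logarithmic loss. Our bound is in expectation and has the sharp constant.

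The spectral step in our main lower bound is in the spirit of Alon–Boppana bounds for sparsifiers (Srivastava and Trevisan 2018). The added difficulty is that frequencies may leave the support of $\mu$, and we must detect this through kernel values alone.

## 3 Methodology

We begin with the algorithm, continue with the statements, and close with their scope. All proofs are in Section 4.

### Moment Matching by Replacement

Whitening moves every sample slightly. Algorithm 1 leaves the accepted samples untouched and replaces the others. It maintains a positive definite budget of unused moments, which the replacements fill at the end. If $\Sigma$ is singular, we run it in the range of $\Sigma$.

**Algorithm 1: Moment Matching by Replacement**

1. **Input:** independent samples $w_1,\dots,w_m$ from $\mu$, with $m>d$.
2. Set $x_j=(1,\Sigma^{-1/2}w_j)$, $u=\lceil\sqrt{(d+1)m}\rceil$ and $H_0=uI_{d+1}$.
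3. For $j=1,\dots,m-u$, set $G_j=H_{j-1}+I$ and $q_j=x_j^\top G_j^{-1}x_j$. With probability $(1-q_j)_+$, keep $w_j$ and set $H_j=G_j-x_jx_j^\top$. Otherwise set $H_j=G_j$.
4. Let $K$ count the samples not kept, including the last $u$. Define $b$ and $C$ by
$$H_{m-u}=K\begin{pmatrix}1&b^\top\\ b&C+bb^\top\end{pmatrix}.$$
5. Take a $K\times d$ matrix with orthonormal columns orthogonal to $\mathbf 1$, and call its rows $o_1,\dots,o_K$.
6. **Output:** the kept samples and the $K$ points $\Sigma^{1/2}(b+\sqrt K\,C^{1/2}o_i)$, with equal weights.

### Theoretical Analysis

For $d=2n$ and $0\le\eta\le1/d$, consider the kernel
$$k_\eta(c)=e^{-\eta|c|^2/d}\;\frac1{n^2}\sum_{i,j=1}^n\cos(c_i+c_{n+j}).\tag{1}$$
For $\eta>0$ it decays at infinity and has a smooth positive spectral density.

**Theorem 1.** *There is an absolute constant $\beta>0$ with the following property. Let $d$ be even, $d<m\le\beta d^2$, and $31\le R\le\infty$. For the kernel (1), every rule with $S_\nu\preceq(1+\beta\sqrt\gamma)\Sigma$ almost surely satisfies*
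$$B_R(\nu)\ge\beta\min\{R^2\gamma,\sqrt\gamma\}.$$
*In particular, this holds for every matched rule.*

No kernel with finite spectral covariance is harder by more than a constant factor.

**Theorem 2.** *For every $\mu$ and $m>d$, Algorithm 1 produces an equal-weight matched rule with*
$$T(\nu)\le\frac{\mathbb EK}{m}\le\varepsilon:=\frac{2\sqrt{(d+1)m}-d}{m}.$$
*If it is rerun on fresh samples until $K\le2\varepsilon m$, which takes at most two runs on average, then for every $c$,*
$$\big(\mathbb E|E_\nu(c)-k(c)|^2\big)^{1/2}\le\sqrt{2/m}+4\varepsilon .$$

Since mean squared error is at least squared bias, the two theorems give the price of matching.

**Corollary 1.** *For even $d$ and $d<m\le\beta d^2$,*
$$\sup_\mu\ \inf_{\nu\text{ matched}}\ \sup_c\ \mathbb E|E_\nu(c)-k(c)|^2=\Theta(d/m),$$
*with or without equal weights. Plain Monte Carlo achieves $1/m$.*

Let $T^*(d,m)$ and $B^*(d,m)$ denote $\sup_\mu\inf_\nu$ of $T(\nu)$ and $B(\nu)$, with the infimum over equal-weight matched rules.

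**Theorem 3.** *Let $d\to\infty$ and $d/m\to\gamma_0\in(0,1)$, and put $\varepsilon_0=2\sqrt{\gamma_0}-\gamma_0$. Then*
$$T^*(d,m)\to\varepsilon_0,\qquad \tfrac38\varepsilon_0\le\liminf B^*(d,m)\le\limsup B^*(d,m)\le2\varepsilon_0 .$$

For example, at $m=4d$ some kernel forces a bias of at least $9/32-o(1)$, while the Monte Carlo error tends to zero.

Next we return to the original algorithm. By *whitening* we mean centering the samples and multiplying by the symmetric inverse square root of their empirical covariance, in coordinates where $\Sigma=I$. Section 4 gives the convention for singular samples.

**Theorem 4.** *Suppose that $w^\top\Sigma^+w\le\kappa d$ almost surely under $\mu$, where $\kappa\ge1$ and $\Sigma^+$ is the pseudoinverse. If $m\ge C_0\kappa d\log(2\kappa d)$, with $C_0$ a sufficiently large absolute constant, whitening satisfies*
$$B_R(\nu)\le\kappa\gamma\,(10R+3R^2).$$

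The kernel $k_0$ satisfies this hypothesis with $\kappa=1$. Theorems 1, 2 and 4 therefore give the dependence on distance.

**Corollary 2.** *Fix $\kappa\ge1$. Let $d$ be even, $C_0\kappa d\log(2\kappa d)\le m\le\beta d^2$, and $R\ge31$. Over the measures in Theorem 4, the minimax value of $B_R$ among matched rules is $\Theta_\kappa(\min\{R^2\gamma,\sqrt\gamma\})$. Whitening attains this order for $R\le\gamma^{-1/4}$, and Algorithm 1 attains it for larger $R$.*

Finally, a standard family of kernels also pays a price.

**Theorem 5.** *For the Matérn kernel of smoothness $\tau>1$ and any $m>d$, every equal-weight matched rule has $B(\nu)\ge\beta_\tau\gamma^\tau$, where $\beta_\tau>0$ depends only on $\tau$.*

For Matérn-$3/2$, such a rule loses to Monte Carlo in worst-case mean squared error by an unbounded factor whenever $m=o(d^{3/2})$.

### Discussions

Our results do not contradict the Gaussian analysis of (Shen, Yang, and Wang 2017). For Gaussian samples, whitening produces a uniformly random orthonormal frame in $\mathbf 1^\perp$, so the law of the estimator at a given distance is the same for every $d<m$. Theorem 1 shows that no modification that keeps the moments exact has a dimension-free $O(1/m)$ error for all kernels.

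The range $m\lesssim d^2$ has the right order, because $d^2/2$ frequencies represent $k_0$ exactly. Our proof gives $\beta=10^{-10}$, so Theorem 1 is a statement about growth rates. Theorem 3 has moderate constants, but does not bound the distance at which the bias occurs. None of the lower bounds covers signed weights, or schemes that match the moments of a latent Gaussian and then transform it, as in (Liu 2025).

## 4 Proofs

We prove the theorems in the order stated.

### Proof of Theorem 1

The spectral measure of $k_0$ is uniform on $\mathcal S=\{\pm(e_i+e_{n+j}):i,j\le n\}$. Call its covariance $\Sigma_0$. The matrix $n\Sigma_0$ has eigenvalue $2$ on $\mathbf 1$, eigenvalue $0$ on $(\mathbf 1,-\mathbf 1)$, and eigenvalue $1$ on their orthogonal complement. In particular, $w^\top\Sigma_0^+w\le d$ on $\mathcal S$. For $k_\eta$ we have $n\Sigma=n\Sigma_0+\eta I\preceq3I$.

Let $\Lambda$ be the set of $v\in\mathbb Z^d$ whose two halves have the same odd coordinate sum. Each half of such a vector has odd squared norm. Hence every $v\in\Lambda$ either lies in $\mathcal S$, with $|v|^2=2$, or has $|v|^2\ge4$. For an integer $\ell\ge1$, put
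$$\Delta_\ell(w)=\min\{1,\ \ell\,\mathrm{dist}(w,\Lambda)^2\}.$$
The first lemma shows that kernel values detect distance from $\Lambda$. The second shows that a matched rule cannot stay close to $\Lambda$.

**Lemma 1.** *There is a random vector $c$ such that $k_0(c)=-1$ always, $\mathbb P(|c|^2>158\ell d)\le2/d$, and*
$$1+\mathbb E\cos(c^\top w)\ge\tfrac12\Delta_\ell(w)\quad\text{for all }w\in\mathbb R^d.$$

*Proof.* Draw $\alpha$ uniformly from $[0,2\pi)$. Let $\alpha_i\in[0,2\pi)$ be congruent modulo $2\pi$ to $\alpha$ for $i\le n$, and to $\pi-\alpha$ for $i>n$. Given $\alpha$, draw independent $\theta_i\in\{\alpha_i,\alpha_i-2\pi\}$ with mean zero. Their conditional variances are at most $\pi^2$. Independently, draw i.i.d. $z_i\sim\mathrm{Binomial}(2\ell,\frac12)-\ell$, and set $c=\theta+2\pi z$.

Every $c_i+c_{n+j}$ is congruent to $\pi$, so $k_0(c)=-1$. Since $\mathbb Ez_i^2=\ell/2$ and $\mathrm{Var}(z_i^2)\le\ell^2/2$, Chebyshev's inequality gives $\mathbb P(|z|^2>\ell d)\le2/d$. Outside this event, $|c|^2\le16\pi^2\ell d\le158\ell d$.

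Write $w=v+\xi$, where $v$ is a nearest integer vector. Then
$$\mathbb E\cos(c^\top w)=p\,\mathbb E\cos(\theta^\top w),\qquad 0\le p:=\prod_i\cos^{2\ell}(\pi \xi_i)\le e^{-\pi^2\ell|\xi|^2}.$$
If $v\in\Lambda$, the claim follows from $1-e^{-\pi^2t}\ge\frac12\min\{1,t\}$.

If $v\notin\Lambda$, let $s,s'$ be the coordinate sums of its halves. Then $e^{i\theta^\top v}=(-1)^{s'}e^{i\alpha(s-s')}$ has mean $0$ or $1$. Therefore $\mathbb E\cos(\theta^\top w)\ge-\mathbb E|\theta^\top\xi|\ge-\pi|\xi|$, and
$$1+\mathbb E\cos(c^\top w)\ge1-\pi|\xi|e^{-\pi^2|\xi|^2}\ge\tfrac12.\qquad\square$$

**Lemma 2.** *Let $h=10^{-3}\sqrt\gamma$, and assume $nh^2\ge1$ and $1\le\ell\le\gamma^{-1/2}$. If a probability measure $\nu$ with at most $m$ atoms satisfies $nS_\nu\preceq n\Sigma_0+hI$, then $\int\Delta_\ell\,d\nu>\ell h^2$.*

*Proof.* Suppose that $\int\Delta_\ell\,d\nu\le\ell h^2$. Note that $h\le10^{-3}$.

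*Step 1: round the atoms to $\mathcal S$.* Call $j$ *near* if $\ell\,\mathrm{dist}(w_j,\Lambda)^2\le1$, and let $v_j$ be a point of $\Lambda$ nearest to $w_j$. The remaining atoms have mass at most $\ell h^2\le h$, and
$$\sum_{j\text{ near}}a_j|w_j-v_j|^2\le h^2.$$
Since $\operatorname{tr}S_\nu\le2+2h$, the triangle inequality gives
$$\sum_{j\text{ near}}a_j|v_j|^2\le(\sqrt{2+2h}+h)^2\le2+6h.$$
Call $j$ *good* if it is near and $v_j\in\mathcal S$, and let $g$ be the mass of the good atoms. Then $2g+4(1-h-g)\le2+6h$, so $g\ge1-5h$.

Let $V$ and $W$ have rows $\sqrt{na_j}\,v_j^\top$ and $\sqrt{na_j}\,w_j^\top$, over good $j$. Let $\Pi$ project onto $\mathbf 1^\perp$. From $W^\top W\preceq n\Sigma_0+hI$ we get $\|W\Pi\|\le1+h$ and $\|W-W\Pi\|_F^2\le2+h\le4nh^2$. Also $\|V-W\|_F\le h\sqrt n$. Thus
$$\|V-W\Pi\|_F\le3h\sqrt n,\qquad\|W\Pi\|\le1+h.\tag{2}$$

*Step 2: most columns have nearly unit norm.* Let $r_i$ be the column norms of $V$, and put $t_i=(r_i-1)_+$. By (2), $|t|^2\le(3+\sqrt2)^2h^2n\le20h^2n$. Hence
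$$\sum_i(r_i^2-1)_+=2\sum_it_i+|t|^2\le15hn.$$
Since $\sum_ir_i^2=2ng\ge2n-10hn$, it follows that $\sum_i|r_i^2-1|\le40hn$. The set $J=\{i:|r_i^2-1|\le200h\}$ therefore omits at most $n/5$ indices, and
$$\sum_{i\notin J}r_i^2\le n/5+40hn.$$

*Step 3: sparsity contradicts (2).* By the form of the vectors in $\mathcal S$,
$$V^\top V=\operatorname{diag}(r_i^2)+\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}.$$
Here $Z$ has nonnegative entries, at most $m$ of them nonzero. They sum to $ng$, and the row and column sums are the numbers $r_i^2$. Delete the rows and columns indexed outside $J$ to obtain $Z_J$. Its entries sum to at least $n(4/5-45h)\ge n/2$. By Cauchy–Schwarz,
$$\|Z_J\|_F^2\ge\frac{n^2}{4m}=\frac{n\gamma}8.\tag{3}$$

The row and column sums of $Z_J$ are at most $1+200h$, so its singular values $s_1\ge s_2\ge\cdots$ are at most $2$. There are at most $n$ of them. Let $V_J$ consist of the columns of $V$ in $J$. Monotonicity of eigenvalues gives $\sigma_i(V_J)^2\ge1-200h+s_i$. Since $\sqrt{1+t}\ge1+t/3$ on $[0,3]$,
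$$(\sigma_i(V_J)-1-h)_+\ge\tfrac13(s_i-203h)_+.$$
Mirsky's inequality states that $\sum_i(\sigma_i(X)-\sigma_i(Y))^2\le\|X-Y\|_F^2$. Applied to (2), restricted to the columns in $J$, it bounds the Euclidean norm of the left side by $3h\sqrt n$. Therefore $\|Z_J\|_F\le(9+203)h\sqrt n$. This gives $\|Z_J\|_F^2<0.045\,n\gamma$, contradicting (3). $\square$

To prove the theorem, take $\beta=10^{-10}$ and $\ell=\lfloor\min\{R^2/961,\gamma^{-1/2}\}\rfloor\ge1$. The bound on $m$ gives $h^2\ge1000/d$. Hence $nh^2\ge1$ and
$$nS_\nu\preceq n\Sigma_0+(\eta+3\beta\sqrt\gamma)I\preceq n\Sigma_0+hI.$$
Draw $c$ from Lemma 1, independently of $\nu$. The two lemmas give
$$\mathbb E[1+\operatorname{Re}E_\nu(c)]\ge\ell h^2/2.$$
The event $|c|^2>158\ell d$ contributes at most $4/d$ to this expectation. On its complement, $c^\top\Sigma c\le948\ell\le R^2$ and $1+k_\eta(c)\le\eta|c|^2/d\le158\ell/d$. Consequently
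$$B_R(\nu)\ge\frac{\ell h^2}2-\frac{162\ell}d\ge\frac{\ell h^2}3\ge\beta\min\{R^2\gamma,\sqrt\gamma\},$$
where the last step uses $\ell\ge\min\{R^2,\gamma^{-1/2}\}/1922$. $\square$

### Proof of Theorem 2

The bound $\varepsilon$ increases with $d$ for $d<m$, so we may assume that $\Sigma$ is invertible. Put $D=d+1$. Then $\mathbb Ex_jx_j^\top=I_D$ and $D\le u\le m$.

A sample is kept only when $q_j<1$, so every $H_j$ is positive definite. For a kept sample, the Sherman–Morrison formula gives
$$\operatorname{tr}H_j^{-1}=\operatorname{tr}G_j^{-1}+\frac{x_j^\top G_j^{-2}x_j}{1-q_j}.$$
The acceptance probability cancels the denominator. Since $x_j$ is independent of the past,
$$\mathbb E[\operatorname{tr}H_j^{-1}\mid\text{past}]\le\operatorname{tr}G_j^{-1}+\operatorname{tr}G_j^{-2}\le\operatorname{tr}H_{j-1}^{-1}.$$
The last step is $(t+1)^{-1}+(t+1)^{-2}\le t^{-1}$, applied to each eigenvalue. Hence $\mathbb E\operatorname{tr}H_j^{-1}\le D/u$ for all $j$.

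Sample $j\le m-u$ is rejected with probability at most $\mathbb Eq_j=\mathbb E\operatorname{tr}G_j^{-1}\le D/u$. Therefore
$$\mathbb EK\le u+(m-u)\frac Du\le2\sqrt{Dm}+1-D=\varepsilon m.$$

The final budget is $H_{m-u}=mI-\sum_{\text{kept}}x_jx_j^\top$. Its top-left entry is $K$, and its Schur complement $KC$ is positive definite. Step 5 is possible because $K\ge u>d$. The points $b+\sqrt K\,C^{1/2}o_i$ have sum $Kb$, and their outer products have sum $K(C+bb^\top)$. They supply exactly the remaining budget, so the rule is matched.

The output differs from an independent sample in at most $K$ positions. This gives $T(\nu)\le\mathbb EK/m$, and shows that $E_\nu(c)$ is within $2K/m$ of the Monte Carlo estimate. By Markov's inequality, $\mathbb P(K\le2\varepsilon m)\ge1/2$. Conditioning on this event at most doubles the Monte Carlo mean squared error, which proves the last claim. $\square$

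### Proof of Theorem 3

The upper bounds follow from Theorem 2. For the lower bounds we use three standard facts.

- An $L$-Lipschitz function $F$ of a standard Gaussian vector has variance at most $L^2$, and $\mathbb P(F\le\mathbb EF-t)\le e^{-t^2/(2L^2)}$.
- An $N\times d$ standard Gaussian matrix has norm above $\sqrt N+\sqrt d+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek 2001).
- If $d/M\to y\in(0,\infty)$, the spectral distribution of $M^{-1}\sum_{i\le M}g_ig_i^\top$, with $g_i$ independent standard Gaussian vectors, converges to a law whose support has right endpoint $(1+\sqrt y)^2$ (Marchenko and Pastur 1967).

Fix $\rho$ with $(1-\sqrt{\gamma_0})^2<\rho<1$. Choose $b$ with $1<b<\sqrt\rho+\sqrt{\gamma_0}$, and an integer $L$ with $1+\sqrt{\gamma_0/L}<b$. Put $N=Lm$ and $M=\lceil\rho m\rceil$. Draw independent standard Gaussian vectors $g_1,\dots,g_N$, and let $\mu$ be uniform on $\{\pm g_j\}$. With probability tending to one, $\|\Sigma\|\le b^2$ and $\min_j|g_j|^2\ge d/2$.

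*Claim.* With probability tending to one, every $\mathbf n\in\mathbb Z_{\ge0}^N$ with $\sum_jn_j=M$ satisfies
$$\|S_{\mathbf n}\|>b^2,\qquad S_{\mathbf n}:=\frac1m\sum_jn_jg_jg_j^\top.$$

If some $n_j>2b^2m/d$, this follows from $|g_j|^2\ge d/2$. Fix any other $\mathbf n$. The function $\phi(t)=(\sqrt t-b)_+^2$ is convex, because its derivative $(1-b/\sqrt t)_+$ is nondecreasing. Put $F=(\operatorname{tr}\phi(S_{\mathbf n}))^{1/2}$. This is the Frobenius distance from the matrix with rows $\sqrt{n_j/m}\,g_j^\top$ to the spectral-norm ball of radius $b$. Thus $F$ is $\sqrt{2b^2/d}$-Lipschitz in $(g_j)$.

To bound its mean, split $M$ fresh Gaussian vectors $g_i'$ into groups of sizes $n_j$. Replace all members of each nonempty group by one uniformly chosen member. The resulting sum of outer products, divided by $m$, has the law of $S_{\mathbf n}$. Its conditional mean given the $g_i'$ is $S'=m^{-1}\sum_ig_i'g_i'^\top$. Since $\operatorname{tr}\phi$ is convex, Jensen's inequality gives
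$$\mathbb EF^2\ge\mathbb E\operatorname{tr}\phi(S').$$
The limiting spectrum of $S'$ has right endpoint $(\sqrt\rho+\sqrt{\gamma_0})^2>b^2$. So for large $d$ the right side is at least $2\zeta d$, with $\zeta>0$ independent of $\mathbf n$ and $d$. The variance bound then gives $(\mathbb EF)^2\ge\zeta d$, and concentration gives
$$\mathbb P(\|S_{\mathbf n}\|\le b^2)=\mathbb P(F=0)\le e^{-\zeta d^2/(4b^2)}.$$
There are at most $2^{N+M}=e^{O(d)}$ choices of $\mathbf n$, so a union bound proves the claim.

Fix a realization with these properties in which the $3^N$ sums $\sum_js_jg_j$, $s_j\in\{0,\pm1\}$, are distinct. An equal-weight matched rule has $\|S_\nu\|\le b^2$. By the claim, fewer than $M$ of its frequencies lie in the support of $\mu$, counted with multiplicity. It therefore puts mass at least $1-\rho$ outside the support, and $T(\nu)\ge1-\rho$.

To pass to kernel values, we use the classical Riesz products $P_\pm(c)=\prod_j(1\pm\cos c^\top g_j)\ge0$. Let $\mathsf M$ denote the limit, as $s\to\infty$, of the average over $c\sim\mathcal N(0,s^2I)$. Expanding the products shows that $\mathsf MP_\pm=1$. It also shows that
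$$\psi(w):=\mathsf M\big[\tfrac12(P_+-P_-)e^{-ic^\top w}\big]$$
equals $2^{-r}$ if $w$ is a signed sum of an odd number $r$ of distinct $g_j$, and is zero otherwise. So $\psi=1/2$ on the support and $\psi\le1/8$ elsewhere. By dominated convergence,
$$\tfrac38(1-\rho)\le\int\psi\,d\mu-\mathbb E\int\psi\,d\nu\le B(\nu)\,\mathsf M\big[\tfrac12(P_++P_-)\big]=B(\nu).$$
Letting $\rho$ decrease to $(1-\sqrt{\gamma_0})^2=1-\varepsilon_0$ completes the proof. $\square$

### Proof of Theorem 4

We may assume that $\Sigma=I$, in dimension at most $d$, and that $|w|^2\le\kappa d$. A bar denotes a sample mean. Let $X$ have rows $(w_j-\bar w)^\top/\sqrt m$, and put $S=X^\top X$ and $A=S^{1/2}$. Write $X=UA$ with $U^\top U=I$ and $U^\top\mathbf 1=0$. The whitened frequencies $\tilde w_j$ are the rows of $\sqrt m\,U$. If $S$ is singular, any measurable choice of such a $U$ is allowed.

In the decomposition
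$$(S-I)c=\Big(\frac1m\sum_jw_jw_j^\top-I\Big)c-\bar w(\bar w^\top c),$$
each term has second moment at most $\kappa\gamma|c|^2$. Since $(I-A)^2\preceq(I-S)^2$, we get
$$\mathbb E(I-A)^2\preceq4\kappa\gamma I.\tag{4}$$

Put $f_j=e^{-ic^\top w_j}$ and $\xi_j=c^\top(\tilde w_j-w_j)$, so that $\xi=\sqrt m\,U(I-A)c-(c^\top\bar w)\mathbf 1$. Taylor's formula gives
$$|\mathbb EE_\nu(c)-k(c)|\le\frac{\mathbb E|\xi|^2}{2m}+|\mathbb E(c^\top\bar w)\bar f|+\frac{|\mathbb E\,c^\top(I-A)U^\top f|}{\sqrt m}.\tag{5}$$
By (4), the first term is at most $3\kappa\gamma|c|^2$. By independence, the second is at most $|c|/m$.

For the third, project onto affine functions in $L^2(\mu)$:
$$e^{-ic^\top w}=k(c)+b^\top w+r(w).$$
Here $|b|\le1$, $\mathbb Er=0$, $\mathbb E[wr]=0$, $\mathbb E|r|^2\le1$ and $|r|^2\le9\kappa d$. Then $U^\top f/\sqrt m=Ab+y$, where $y=U^\top(r(w_j))_j/\sqrt m$.

We have $2(I-A)A=(I-S)-(I-A)^2$ and $\mathbb E(I-S)=I/m$. Thus
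$$|\mathbb E\,c^\top(I-A)Ab|\le3\kappa\gamma|c|.$$

Next, $Ay=m^{-1}\sum_jw_jr(w_j)-\bar w\bar r$. Both terms have second moment at most $\kappa\gamma$, so $\mathbb E|Ay|^2\le4\kappa\gamma$. To remove $A$ we use the matrix Chernoff bound (Tropp 2012): if independent positive semidefinite $D\times D$ matrices have norms at most $L$ and their sum has mean $I$, then the sum has an eigenvalue below $1/2$ with probability at most $De^{-1/(8L)}$.

Apply this to $m^{-1}\sum_j(1,w_j)(1,w_j)^\top$, whose Schur complement is $S$. It shows that $S\succeq I/2$ except with probability $2d\,e^{-m/(16\kappa d)}$. Since $|y|^2\le9\kappa d$ always,
$$\mathbb E|y|^2\le8\kappa\gamma+18\kappa d^2e^{-m/(16\kappa d)}\le9\kappa\gamma$$
when $C_0$ is large enough. By (4) and Cauchy–Schwarz, $|\mathbb E\,c^\top(I-A)y|\le6\kappa\gamma|c|$. Adding these bounds in (5) proves the theorem. $\square$

### Proof of Theorem 5

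Rescaling the bandwidth does not change $B$. We may thus take the spectral measure to be the law of $w=g\sqrt{(2\tau-2)/\chi^2_{2\tau}}$, with $g$ an independent standard Gaussian vector, so that $\Sigma=I$.

Put $Y=|w|^2/d$. We have $\mathbb P(\chi^2_{2\tau}<s)\asymp\min\{1,s^\tau\}$. Uniformly in $d$, the variable $|g|^2/d$ has a bounded $\tau$-th moment and exceeds $1/2$ with probability bounded below. Hence $\mu(Y>s)\asymp s^{-\tau}$ for $s\ge1$, with constants depending only on $\tau$.

Let $N=\lfloor\tau\rfloor+1$ and define
$$F_\mu(u)=\int(1-e^{-uY})^N\,d\mu,\qquad F_\nu(u)=\mathbb E\int(1-e^{-uY})^N\,d\nu.$$
Integrating the tail estimate gives $au^\tau\le F_\mu(u)\le a'u^\tau$ for $0<u\le1$, where $a,a'>0$ depend only on $\tau$. Each $e^{-juY}$ is an average of $e^{-ic^\top w}$ over Gaussian $c$. The binomial expansion therefore gives $|F_\nu-F_\mu|\le2^NB(\nu)$.

Equal weights and $S_\nu=I$ force $|w_j|^2\le m$, that is, $\gamma Y\le1$ on every atom. For $0<t\le1/2$, every atom then satisfies
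$$1-e^{-t\gamma Y}\le t\gamma Y\le2t(1-e^{-\gamma Y}).$$
So $F_\nu(t\gamma)\le(2t)^NF_\nu(\gamma)$. Combining these inequalities,
$$2^{N+1}B(\nu)\ge\big(at^\tau-a'(2t)^N\big)\gamma^\tau.$$
Since $N>\tau$, the coefficient is positive for a small $t$ depending only on $\tau$. $\square$

## 5 Conclusions and Discussions

For even $d$ and $d<m\le\beta d^2$, exact matching of the spectral mean and covariance with nonnegative weights has minimax mean squared error $\Theta(d/m)$, against at most $1/m$ for plain Monte Carlo. The dimension-free gain known for the Gaussian kernel therefore cannot extend to all shift-invariant kernels by exact matching. A simple replacement algorithm attains this rate. For equal weights and $m$ proportional to $d$, it also attains the exact minimax bias for $[0,1]$-valued integrands.

Three questions remain open: the exact constant for kernel bias in Theorem 3, the short-distance rate without the norm bound of Theorem 4, and whether the exponent in Theorem 5 is attained.
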